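# Shuffling a Database in Generative Datalog with Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative Datalog, introduced by Bárány et al. and extended with stable negation by Alviano et al., samples numbers. It has no construct for sampling an element of its input. We ask whether a program can nevertheless pick one element of an unordered database at random, or put all elements in a uniformly random order. We answer this for programs whose distributions have constant parameters, allowing an exponentially small probability of failure, which is unavoidable. With stable negation, any nontrivial distribution suffices. With stratified negation there is an exact criterion. Let $\tau(m)$ be the probability mass outside the $m$ likeliest joint values of the available distributions. Then shuffling is possible if and only if $\tau$ never vanishes and $\log\tau(m)/\log\tau(m-1)$ is polynomially bounded. Geometric and Poisson distributions pass this test, while coins and some distributions with infinite support fail it. As a consequence, stratified generative Datalog with the single distribution $\mathsf{Geo}\langle 1/2\rangle$ captures BPP on unordered databases, without arithmetic or counting.

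## 1 Introduction

Randomized algorithms routinely pick an element of their input at random. Query languages treat indistinguishable elements alike, so they have been given special constructs for making choices, such as the witness operator [2], choice [13] and repair-key [9].

Generative Datalog [6] has no such construct. Its rules draw numbers from probability distributions and attach them to tuples, and a rule body can compare these numbers only for equality. Alviano, Lanzinger, Morak and Pieris [3] added negation to the language. They defined the output of a program as a probability space over sets of stable models, and singled out the stratified programs as a well-behaved class. A small change to their running example raises a basic question about what these programs can express.

**Example 1.1 (Patient Zero).** The network resilience program of [3] spreads malware from routers that are listed as infected in the input. Suppose instead that the attack starts at one of the $n$ routers, chosen uniformly at random. The rule

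$$\mathrm{Router}(x)\to \mathrm{Infected}(x,\mathsf{Flip}\langle p\rangle[x])$$

infects exactly one router with probability $np(1-p)^{n-1}$, which tends to $0$ for every fixed $p$. We could use stable negation to guess a router. This produces one outcome with $n$ stable models, and the semantics assigns no probabilities to the individual models. Neither approach describes the attack. ■

Can any program describe it? More generally, can a program *shuffle* its input, that is, produce a uniformly random linear order of the elements? To our knowledge, this has not been asked. For stratified programs, earlier work suggests a negative answer. Fixed-point logic with random relations cannot even determine the parity of a set, and Eickmeyer and Grohe [10] obtain a random order by adding counting. We show that changing the distribution can replace counting, and we determine exactly when it does.

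**Our Contributions.** We consider programs whose distribution parameters are constants. Event signatures are unrestricted, and may contain sampled values.

In Section 3, we show that stable negation can shuffle with any nontrivial distribution. The failure probability is at most $2^{-n^c}$, for any prescribed $c$ and all large $n$. No single program achieves this for all $c$, and positive programs cannot shuffle.

Section 4 contains the main result. For every finite set of distributions, one of two things happens. Either stratified programs shuffle with exponentially small failure probability, or they cannot pick an element even with inverse-polynomial probability. A condition on tail probabilities decides which.

In Section 5, we derive the consequences for expressive power. Under the same condition, stratified programs simulate every polynomial-time sampler up to exponentially small error. With a geometric distribution of rational parameter, they compute precisely the BPP queries. We also describe the random sets of instances that stable negation defines from coins and geometric distributions.

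Related work and the proofs are in the appendix.

## 2 Preliminaries

We fix a countable set of real constants that includes the rationals. For a database $D$, we write $\mathsf{dom}(D)$ for its set of constants, called *elements*, and $n$ for $|\mathsf{dom}(D)|$. All bounds on error and failure probabilities refer to sufficiently large $n$, and $c$ is always a positive integer.

**Programs.** A rule has the form

$$R_1(\bar u_1),\dots,R_i(\bar u_i),\neg P_1(\bar v_1),\dots,\neg P_j(\bar v_j)\to R_0(\bar w),$$

where every variable occurs in a positive body atom. The tuple $\bar w$ may contain $\Delta$-terms $\delta\langle\bar p\rangle[\bar q]$. Such a term denotes a sample from the discrete distribution $\delta\langle\bar p\rangle$, with one sample for each value of the event signature $\bar q$. A rule with head $\bot$ is a constraint, simulated by stable negation as usual. A program is *stratified* if no cycle of its predicate dependency graph passes through a negation.

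A *die* is an expression $\delta\langle\bar p\rangle$ in which $\bar p$ consists of constants. Throughout, $\mathcal M=\{\mu_1,\dots,\mu_d\}$ is a finite nonempty set of dice. An *$\mathcal M$-program* is a program whose $\Delta$-terms all have the form $\mu_i[\bar q]$.

**Rolls.** A *key* is a tuple $\bar q$ of constants. Its *roll* is

$$\mathsf{roll}(\bar q)=(\mu_1[\bar q],\dots,\mu_d[\bar q]).$$

We write $\omega$ for an assignment of rolls to all keys. Under the measure $\Pr$, the rolls are independent with law $\mu_1\times\dots\times\mu_d$. The tuples in the support of this law are the *faces*. Let $p_1\ge p_2\ge\cdots$ be their probabilities, padded with zeros if necessary, and put

$$\tau(m)=\sum_{i>m}p_i .$$

We call $\mathcal M$ *nontrivial* if $p_1<1$. We fix a face $v_1$ of probability $p_1$, and write $\mathsf{coin}(\bar q)$ for the truth value of $\mathsf{roll}(\bar q)=v_1$.

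**Semantics.** Let $\Pi_\omega[D]$ consist of the facts of $D$ and the ground instances of the rules of $\Pi$, with $\Delta$-terms evaluated according to $\omega$. Its stable models are defined as in [12]. We call $\Pi$ *terminating* if, for every $D$ and almost every $\omega$, deleting the negative literals from $\Pi_\omega[D]$ leaves a program whose least model is finite.

The semantics of [3] depends on a *grounder*, and collects the infinite ground programs in an error event. Appendix B recalls the definitions. The next lemma lets us work with $\Pr$ instead.

**Lemma 2.1.** *For every grounder, the finite possible outcomes correspond to pairwise disjoint events of the same probabilities under $\Pr$. On each such event, $\Pi_\omega[D]$ has the same stable models as the outcome, up to auxiliary atoms. If $\Pi$ is terminating, then for the simple grounder these events cover almost all $\omega$.*

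Our positive results therefore hold for the simple grounder, with an error event of probability zero. Our negative results hold for every grounder, when the error event counts as failure.

Some predicates of a program are designated as output. The *answer* of $\Pi$ on $D$ is the set of instances obtained by restricting the stable models of $\Pi_\omega[D]$ to the output predicates and to $\mathsf{dom}(D)$. For a stratified program it contains exactly one instance.

## 3 Shuffling with Stable Negation

We first make the two tasks precise. In both, all stable models must agree on the output, so that the choice is made by the dice.

**Definition 3.1 (Electing and Shuffling).** A program *elects* with failure probability $\varepsilon(n)$ if, on every database, with probability at least $1-\varepsilon(n)$ its answer consists of a single instance of the form $\{\mathrm{Leader}(a)\}$. It *shuffles* with failure probability $\varepsilon(n)$ if, on every database, with probability at least $1-\varepsilon(n)$ its answer consists of a single strict linear order on $\mathsf{dom}(D)$, and all $n!$ orders are equally likely. ■

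A shuffling program solves Example 1.1, since it can infect the first router in the order. There are two general limitations. A *plain set* is a database over the single unary predicate $\mathrm{Router}$.

**Proposition 3.2.** *The following hold on plain sets.*

1. *No $\mathcal M$-program without negation elects with failure probability less than $1/3$.*
2. *For every $\mathcal M$-program there is a $c$ such that it neither elects nor shuffles with failure probability $2^{-n^c}$.*

**Amplification.** Our constructions begin with a program that may succeed only rarely. Let $\mathrm{Dom}$ be a predicate that collects $\mathsf{dom}(D)$.

Elements may happen to equal sampled values, so we keep the two apart syntactically. A program is *sorted* if each argument position is reserved either for elements or for components of faces, no variable occupies positions of both sorts, and no constant occupies an element position. We also require every event signature to begin with a constant *tag*, which determines its length and the sorts of its remaining positions.

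**Definition 3.3 (Attempt).** An *attempt* is a sorted stratified $\mathcal M$-program that reads the input only through $\mathrm{Dom}$ and defines a binary relation $<$ on $\mathrm{Dom}$. It may also read an auxiliary linear order on $\mathrm{Dom}$, provided that $<$ does not depend on that order. It *succeeds* if $<$ is a strict linear order. ■

**Lemma 3.4.** *Let $\mathcal M$ be nontrivial, and suppose that an attempt succeeds with probability at least $n^{-b}$ for a fixed integer $b\geq 1$. For every $c$, there is a stratified $\mathcal M$-program that shuffles with failure probability $2^{-n^c}$ and outputs the empty relation on failure. It reads an auxiliary order only if the attempt does, and its output does not depend on that order.*

The program runs polynomially many attempts. Choosing one successful attempt is itself an election, but an easy one, because every candidate now has its own order in which to read a long random word.

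**Guessing an Auxiliary Order.** Stable negation can guess an order and use it to count. The counts do not depend on the guess, so all stable models agree on them. Sorting the elements by random counts, as in [10], gives an attempt, and hence the following.

**Theorem 3.5.** *Let $\mathcal M$ be nontrivial. For every input schema and every $c$, some terminating $\mathcal M$-program shuffles with failure probability $2^{-n^c}$, and has exactly one stable model whenever it succeeds.*

## 4 Shuffling with Stratified Negation

A stratified program cannot guess an order. Whether it can shuffle depends on how abruptly the tail of its dice drops.

**Definition 4.1 (Gap-Free Dice).** The set $\mathcal M$ is *gap-free* if it has infinitely many faces and there is an integer $k\geq 1$ such that

$$\tau(m)\ \ge\ \tau(m-1)^{m^k}\qquad\text{for all } m\ge2.\qquad ■$$

With $T_m=-\ln\tau(m)$, the inequality reads $T_m\le m^k\,T_{m-1}$.

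**Example 4.2.** Dice with finite support are not gap-free. For a single geometric, Poisson or zeta distribution, $T_m$ grows like $m$, $m\log m$ or $\log m$, respectively. These are gap-free, because $T_m$ is polynomially bounded and $T_{m-1}\ge T_1>0$. Much faster decay is allowed: for $\mu(i)\propto 2^{-i!}$, the ratio $T_m/T_{m-1}$ is $O(m)$. However, for $\mu(i)\propto 2^{-2^{i^2}}$ the ratio is exponential, so this die is not gap-free. ■

**Theorem 4.3.** *For every finite nonempty set $\mathcal M$ of dice, the following are equivalent.*

1. *$\mathcal M$ is gap-free.*
2. *For every input schema and every $c$, some terminating stratified $\mathcal M$-program shuffles with failure probability $2^{-n^c}$.*
3. *For some $b$, some stratified $\mathcal M$-program elects on plain sets with success probability at least $n^{-b}$.*
4. *Some stratified $\mathcal M$-program decides whether a plain set has even size, with error probability at most $1/3$.*

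*The programs in (2) can be chosen so that their simple groundings have polynomial expected size.*

**Building an Order.** It is enough to isolate a set of about $(\log n)^{\epsilon}$ objects, for a small $\epsilon>0$. A random binary relation on so small a set is a linear order with inverse-polynomial probability. Tuples over the set then provide $(\log n)^2$ ordered positions, enough to give every element a distinct random name.

The first source of small sets is the *orbit* $S$, defined by

$$\to S(\mathsf{roll}[1]),\qquad\qquad S(u)\to S(\mathsf{roll}[2,u]).$$

Here $\mathsf{roll}[\bar q]$ abbreviates $d$ many $\Delta$-terms, and $u$ abbreviates $d$ variables. The orbit grows until a face repeats. For a geometric die, it has the required size with inverse-polynomial probability.

For a lighter tail, the orbit may be far too small. We then use it as a sieve on the database. Let $\rho_i$ be the probability that $i$ independent rolls are pairwise distinct. With an orbit of size $\ell$, a program can give each element polynomially many tests in $\ell$, each passed with a probability $\rho_i$ where $i\le\ell$. The next lemma shows that the tests can be combined so that an element survives with probability about $1/n$.

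**Lemma 4.4.** *Let $\mathcal M$ be gap-free. There is an integer $K\geq 1$ with the following property. Whenever $\ell\ge2$ and $0\le\lambda\le(\ell+1)T_{\ell+1}$, there are $i_1,\dots,i_j\in\{2,\dots,\ell\}$, with $j\le\ell^{K+1}$, such that*

$$e^{-\lambda}\ \le\ \rho_{i_1}\cdots\rho_{i_j}\ \le\ e^{-\lambda}/\rho_2 .$$

The program does not know $n$, so it cannot compute the right combination. It draws one at random. The sieve is needed only when the orbit is small, and in that case there are only polynomially many combinations.

**Proposition 4.5.** *If $\mathcal M$ is gap-free, then some attempt that reads no auxiliary order succeeds with probability $n^{-O(1)}$.*

**The Effect of a Gap.** Suppose that the tail drops sharply after $m$ faces. We can choose $n$ so small that no later face appears, yet so large that every pattern of the first $m$ faces occurs many times. At such sizes a stratified program cannot single out an element.

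**Proposition 4.6.** *Let $\Pi$ be a stratified $\mathcal M$-program on plain sets, where $\mathcal M$ is not gap-free. For every $b$, there are arbitrarily large $n$ and sets $A\subset A'$ of sizes $n$ and $n+1$ such that, with probability greater than $1-n^{-b}$, both of the following hold.*

1. *In the stable model on $A$, no unary predicate contains exactly one element of $A$.*
2. *The stable models on $A$ and $A'$, computed from the same rolls, contain the same nullary atoms.*

## 5 Expressive Power

A random order lets a program run an algorithm on a random encoding of its input. Since answers are sets of instances, we compare programs with algorithms that describe such sets.

**Definition 5.1 (Sampler).** A *sampler* consists of a polynomial $t$ and a set $L$ of triples $(D,z,O)$. Here $D$ is a database with domain $\{1,\dots,n\}$, $z\in\{0,1\}^{t(n)}$, and $O$ is an output instance over that domain. On an arbitrary database $D$, the sampler draws a bijection $\pi:\mathsf{dom}(D)\to\{1,\dots,n\}$ and a word $z$, uniformly and independently, and returns

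$$\{\pi^{-1}(O)\mid(\pi(D),z,O)\in L\}.$$

It is an *NP-sampler* if $L\in\mathrm{NP}$. It is a *P-sampler* if $L$ is the graph of a polynomial-time function of $(D,z)$. ■

If an algorithm's output distribution does not depend on how the input is encoded, then the random bijection has no effect.

**Theorem 5.2.** *Let $\mathcal M$ be nontrivial. For every NP-sampler and every $c$, there is a terminating $\mathcal M$-program whose answer, conditioned on an event of probability at least $1-2^{-n^c}$, has exactly the distribution of the sampler. For a P-sampler and gap-free $\mathcal M$, the program can be chosen stratified.*

A converse requires dice that an algorithm can simulate. Call $\mathcal M$ *standard* if each of its dice is $\mathsf{Flip}\langle p\rangle$ or $\mathsf{Geo}\langle p\rangle$ for a rational $p\in(0,1)$, where $\mathsf{Geo}\langle p\rangle(i)=(1-p)^ip$ for $i\geq 0$. A database is *opaque* for $\Pi$ if it contains no natural number and no constant of $\Pi$.

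**Theorem 5.3.** *Let $\mathcal M$ be standard and let $\Pi$ be an $\mathcal M$-program. Then $\Pi$ is terminating. For every $c$, its answer on opaque databases is within total variation distance $2^{-n^c}$ of an NP-sampler, and of a P-sampler if $\Pi$ is stratified.*

Thus, on opaque databases and up to exponentially small error, programs with standard dice define exactly what NP-samplers define. If one of the dice is geometric, stratified programs define exactly what P-samplers define.

A *Boolean query* is an isomorphism-invariant property of databases. A stratified program *computes* it if a nullary output predicate has the correct truth value with probability at least $2/3$.

**Corollary 5.4.** *Stratified $\mathcal M$-programs compute all Boolean queries in BPP if and only if $\mathcal M$ is gap-free. If $\mathcal M$ is standard and contains a geometric die, they compute exactly these queries.*

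As in [10], bounded error is a semantic promise, so the corollary does not give an effective syntax for BPP.

## 6 Conclusions

For distributions with constant parameters, we have determined when generative Datalog with negation can sample from its own input. Stable negation can do so with any nontrivial dice, and stratified negation can do so exactly when the dice are gap-free. In particular, a geometric distribution lets stratified programs compute deterministic queries, such as parity, that they cannot compute with coins.

Two questions remain. The orbit rules are not weakly acyclic in the sense of [6], and we do not know the exact criterion for weakly acyclic programs. Our lower bound also does not cover programs that pass sampled values as distribution parameters.

## A Related Work

The closest result is due to Eickmeyer and Grohe [10]. They show that fixed-point logic with counting and uniformly random relations captures BPP on unordered structures. Their order compares the sizes of random sets, an idea related to the canonization of random graphs [5, 14]. We use that idea in Theorem 3.5. They also observe that without counting, random relations add nothing on plain sets. Corollary 5.4 obtains BPP in stratified Datalog, a fragment of fixed-point logic without counting, and identifies all finite sets of dice for which this is possible.

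Weitkämper [21] shows that function-free stratified programs over independent probabilistic facts are asymptotically equivalent to acyclic determinate programs. This rests on the zero-one law for fixed-point logic [7]. Theorem 4.3 shows that no such collapse survives the addition of one geometric distribution.

Several classical techniques enter our proofs:

- Proposition 4.6 uses extension axioms and a back-and-forth argument [11, 16], here with a number of colours that grows with $n$.
- Finding arbitrary relations on a small definable set is a device of Shelah and Spencer [20].
- Symmetry as an obstacle to election goes back to Angluin [4], and election by random identifiers to Itai and Rodeh [15].
- Theorem 5.2 uses von Neumann's extraction of fair bits [18] and the guess-and-check representation of NP by stable models [19].

## B Section 2: Preliminaries

### Proof of Lemma 2.1

In [3], a rule with $\Delta$-terms is split into three parts. Its body derives an $\mathrm{Active}$ atom for each term. Each $\mathrm{Active}$ atom derives a $\mathrm{Result}$ atom holding the sampled value. The body and the $\mathrm{Result}$ atoms together derive the head.

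A *choice* $\Sigma$ is a set of ground rules of the second kind, with at most one for each $\mathrm{Active}$ atom. We identify $\omega$ with the total choice it determines. Let $\Gamma$ consist of the facts of $D$ and the ground instances of all the other rules. The auxiliary atoms are never negated, so deleting them maps the stable models of $\Gamma\cup\omega$ bijectively to those of $\Pi_\omega[D]$.

A *grounder* is a monotone map $G$ from choices to subsets of $\Gamma$, subject to one condition. Call $\Sigma$ *terminal* if it covers every $\mathrm{Active}$ atom in a head of $G(\Sigma)$. For terminal $\Sigma$, the program $\Sigma\cup G(\Sigma)$ must have the same stable models as $\Gamma\cup\omega$, for every total $\omega\supseteq\Sigma$. The possible outcomes are the programs $\Sigma\cup G(\Sigma)$, where $\Sigma$ is a minimal terminal whose values have positive probability. A finite outcome is assigned the probability $\Pr[\omega\supseteq\Sigma]$.

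If two terminals lie in a common $\omega$, their intersection is terminal by monotonicity. Distinct minimal terminals therefore give disjoint events $\{\omega\supseteq\Sigma\}$. This proves the first two assertions.

Now let $\Pi$ be terminating. Let $H$ be the least model of $\Gamma\cup\omega$ with negative literals deleted. It is almost surely finite. Let $\Sigma$ be the restriction of $\omega$ to the $\mathrm{Active}$ atoms of $H$. On $\Sigma$, the simple grounder returns the rules of $\Gamma$ whose positive bodies lie in $H$. There are finitely many of these, and their heads lie in $H$, so $\Sigma$ is terminal. It contains a minimal terminal, whose grounding is finite by monotonicity. Finally, all values of $\omega$ almost surely have positive probability. □

### Standard Facts

We use the following facts without further comment.

- Stratified Datalog expresses all first-order queries over the active domain, and is closed under composition. Given a linear order on the domain, it expresses every polynomial-time query [1, 8].
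- Suppose that no head predicate of a program $P_2$ occurs in $P_1$. The stable models of $P_1\cup P_2$ are obtained by taking a stable model of $P_1$ as input facts for $P_2$. Adding a constraint removes the stable models that violate it [17].
- Every stable model lies inside the least model of the program with negative literals deleted. Rules whose positive bodies are not contained in that least model can be removed without changing the stable models.

For nontrivial $\mathcal M$ we put

$$\beta=\min(p_1,1-p_1)>0,\qquad\gamma=p_1^2+(1-p_1)^2<1.$$

Any prescribed outcome of $N$ distinct coins has probability at least $\beta^N$. Two independent words of $N$ coins agree with probability $\gamma^N$.

## C Section 3: Shuffling with Stable Negation

### Proof of Proposition 3.2

*Item (1).* Take large disjoint sets $A$ and $A'$, and run the program on $A$, $A'$ and $A\cup A'$ with the same rolls. The least model on the union contains the other two. If the first two runs succeed, the third has two leaders. Hence one of the three runs fails with probability at least $1/3$.

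*Item (2).* Let $V$ consist of the constants of the program and the components of $v_1$. Let $r$ bound the lengths of its event signatures. Take a set $A$ of size $n\ge2$ disjoint from $V$.

With probability $p_1^{O(n^r)}$, every key of length at most $r$ over $A\cup V$ has roll $v_1$. In that case only ground rules over $A\cup V$ can fire, and the set of these rules is invariant under all permutations of $A$. The answer is then invariant too, so it is neither a single leader nor a single order. Take $c=r+1$. □

### Proof of Lemma 3.4

Let $f=b+c+1$. We run one copy of the attempt for each $\bar a\in\mathrm{Dom}^f$. To do so, add $\bar a$ to every derived predicate of the attempt, insert it after the tag of every event signature, and bind it by $\mathrm{Dom}$ atoms. The copies use disjoint sets of keys and are therefore independent.

Let $<_{\bar a}$ be the relation defined by copy $\bar a$. The set $W$ of successful copies is first-order definable, and

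$$\Pr[W=\emptyset]\le(1-n^{-b})^{n^f}\le\exp(-n^{c+1}).$$

Take an unused tag, say $0$. The *ticket* of $\bar a\in W$ is the word of bits $\mathsf{coin}(0,\bar a,\bar x)$, where $\bar x$ runs through $\mathrm{Dom}^{c+1}$ in the lexicographic order induced by $<_{\bar a}$. Given the rolls of the attempts, the tickets are independent words of $n^{c+1}$ coins. The probability that two of them coincide is at most $n^{2f}\gamma^{n^{c+1}}$.

To compare tickets we align the orders. The minimum $\mathrm{First}$ and the successor relation $\mathrm{Next}$ of each order are first-order definable. The rules

$$\mathrm{First}(\bar a,x),\mathrm{First}(\bar a',y)\to\mathrm{Match}(\bar a,x,\bar a',y),$$

$$\mathrm{Match}(\bar a,x,\bar a',y),\mathrm{Next}(\bar a,x,x'),\mathrm{Next}(\bar a',y,y')\to\mathrm{Match}(\bar a,x',\bar a',y')$$

pair up elements of equal rank. Two tuples denote the same position in two tickets exactly when they match componentwise. Lexicographic comparison of tickets is thus first-order definable from $\mathrm{Match}$, the orders and the coins.

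The program outputs $<_{\bar a}$ if $\bar a\in W$ has a ticket strictly smaller than all others. If there is no such $\bar a$, it outputs the empty relation. For large $n$, it fails with probability at most

$$\exp(-n^{c+1})+n^{2f}\gamma^{n^{c+1}}\le2^{-n^c}.$$

For uniformity, let a permutation $\pi$ of $\mathrm{Dom}$ act on the element positions of keys and atoms. This permutes the keys, and so preserves $\Pr$. The program is sorted, so applying $\pi$ to the keys and to the auxiliary order, if any, applies $\pi$ to the output. The output does not depend on the auxiliary order. Its law is therefore invariant under $\pi$, and all linear orders are equally likely. □

### Proof of Theorem 3.5

Consider the attempt that puts $x<x'$ when $w(x)<w(x')$, where

$$w(x)=|\{\bar y\in\mathrm{Dom}^6\mid\mathsf{coin}(1,x,\bar y)\}|.$$

This is a polynomial-time query on the table of coins. It is therefore expressible using an auxiliary order $\mathrm{Lt}$, and does not depend on that order.

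The weights are independent binomial variables with $n^6$ trials and fixed success probability $p_1\in(0,1)$. Each value has probability $O(n^{-3})$, so all weights are distinct with probability $1-O(1/n)$. Apply Lemma 3.4, and call the output relation $\mathrm{Ord}$. Then add the rules

$$\mathrm{Dom}(x)\to\mathrm{Eq}(x,x),$$

$$\mathrm{Dom}(x),\mathrm{Dom}(y),\neg\mathrm{Eq}(x,y),\neg\mathrm{Lt}(y,x)\to\mathrm{Lt}(x,y),$$

$$\mathrm{Lt}(x,y),\mathrm{Lt}(y,z),\mathrm{Lt}(z,x)\to\bot .$$

They make $\mathrm{Lt}$ range over the tournaments without directed triangles, which are the strict linear orders. There is one stable model for each order, and $\mathrm{Ord}$ is the same in all of them.

Finally, add the constraint $\mathrm{Lt}(x,y),\mathrm{Ord}(y,x)\to\bot$. On success, only the model with $\mathrm{Lt}=\mathrm{Ord}$ remains. The bodies of all sampling rules consist of $\mathrm{Dom}$ atoms, so the program is terminating. □

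## D Section 4: Shuffling with Stratified Negation

### Proof of Lemma 4.4

Put $R_i=-\ln\rho_i$. There are infinitely many faces, so $0<R_2\le R_3\le\cdots<\infty$. For $i\ge2$ we have

$$\rho_{i+1}\ge\tau(1)\cdots\tau(i)\ge\tau(i)^i\qquad\text{and}\qquad\rho_i\le i\,\tau(i-1).$$

The first bound holds because a roll avoids any $j$ given faces with probability at least $\tau(j)$. The second holds because one of $i$ distinct rolls must lie outside the $i-1$ likeliest faces.

With $\alpha=1+1/R_2$, the second bound gives

$$T_{i-1}\le R_i+\ln i\le\alpha\, i\,R_i.$$

Applying gap-freeness twice gives $T_{i+1}\le(i+1)^{2k}T_{i-1}$. Let $K=4k+4+\lceil\log_2\alpha\rceil$. Since $i+1\le i^2$, we obtain for all $i\ge2$

$$R_{i+1}\le iT_i\le(i+1)T_{i+1}\le\alpha(i+1)^{2k+2}R_i\le i^KR_i.\tag{1}$$

Now divide $\lambda$ by $R_\ell$ with an integer quotient, divide the remainder by $R_{\ell-1}$, and continue down to $R_2$. This yields

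$$\lambda=\sum_{i=2}^{\ell}a_iR_i+\xi,\qquad 0\le\xi<R_2 .$$

By (1) and the assumption on $\lambda$, we have $a_\ell\le\ell^K$. For $i<\ell$, we have $a_i\le R_{i+1}/R_i\le\ell^K$. The list with $a_i$ copies of each $i$ therefore has at most $\ell^{K+1}$ entries. The corresponding product is $e^{-\lambda+\xi}$, which lies in the required interval. □

### Proof of Proposition 4.5

Take $K$ from Lemma 4.4. The attempt has three parts.

*Orbit.* Define $S$ by the two rules in Section 4.

*Sieve.* For each $\bar t\in S^{K+1}$, let

$$B_{\bar t}=\{u\in S\mid\mathsf{coin}(3,\bar t,u)\}.$$

Let $X$ be the set of those $x\in\mathrm{Dom}$ such that, for every $\bar t$, the faces $\mathsf{roll}(4,x,\bar t,u)$ with $u\in B_{\bar t}$ are pairwise distinct.

*Naming.* For $Y=S$, define $y\prec y'$ by $\mathsf{coin}(5,y,y')$. If $\prec$ is a strict linear order on $Y$, give each $x\in\mathrm{Dom}$ the *name* consisting of the bits $\mathsf{coin}(6,x,\bar y)$, where $\bar y$ runs through $Y^{2K+4}$ lexicographically. If the names are distinct, their lexicographic comparison orders $\mathrm{Dom}$. Do the same for $Y=X$, with tags $7$ and $8$. Output the order obtained from $S$ if there is one, and otherwise the order obtained from $X$ if there is one.

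The rolls are stored in auxiliary relations, by rules whose bodies consist of $\mathrm{Dom}$ and $S$ atoms. In particular, the rolls with tags $7$ and $8$ are drawn for all tuples over $\mathrm{Dom}$. Everything else is first-order definable from these relations. The program is thus sorted and stratified.

For the analysis, let $n$ be large and put

$$\lambda=\ln n,\qquad s=\lceil\lambda^{1/(K+2)}\rceil.$$

Then $s^2\le4\lambda$ and $s^{2K+4}\ge\lambda^2$. Given $|Y|=s$, naming with $Y$ succeeds with probability at least

$$\beta^{s^2}\bigl(1-n^2\gamma^{\lambda^2}\bigr)\ \ge\ \tfrac12\,\beta^{4\lambda}\ =\ n^{-O(1)} .$$

It remains to show that $S$ or $X$ has size $s$ with probability $n^{-O(1)}$.

The orbit consists of $u_1=\mathsf{roll}(1)$ and $u_{i+1}=\mathsf{roll}(2,u_i)$ for $i\geq 1$. As long as $u_1,\dots,u_i$ are distinct, $u_{i+1}$ is a fresh roll. We have $|S|=\ell$ if $u_1=v_1$, the next $\ell-1$ faces are new, and $u_{\ell+1}=v_1$. Hence

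$$\Pr[|S|=\ell]\ \ge\ p_1^2\,\tau(1)\cdots\tau(\ell-1)\ \ge\ p_1^2\,e^{-\ell T_\ell}.\tag{2}$$

**Case 1: $sT_s\le\lambda$.** By (2), $|S|=s$ with probability at least $p_1^2/n$.

**Case 2: $sT_s>\lambda$.** The sequence $iT_i$ is increasing, and $2T_2\le\lambda$ for large $n$. The largest $\ell$ with $\ell T_\ell\le\lambda$ therefore satisfies

$$2\le\ell<s\qquad\text{and}\qquad\lambda<(\ell+1)T_{\ell+1}.$$

By (2), $|S|=\ell$ with probability at least $p_1^2/n$. Condition on such an orbit, and take $i_1,\dots,i_j$ from Lemma 4.4.

There are $\ell^{K+1}\ge j$ tuples $\bar t$. Prescribe a family $(B_{\bar t})$ in which $j$ sets have the sizes $i_1,\dots,i_j$ and the others are empty. The family is determined by $\ell^{K+2}$ coins, and $\ell^{K+2}\le\lambda$ because $\ell<s$. The prescribed family thus occurs with probability at least $\beta^\lambda=n^{-O(1)}$.

Condition on this as well. Each element now belongs to $X$ independently, with probability

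$$q=\rho_{i_1}\cdots\rho_{i_j}\in\Bigl[\frac1n,\frac1{\rho_2n}\Bigr].$$

For large $n$ we have $q\le1/2$, and so $1-q\geq e^{-2q}$. Using $\binom ns\ge(n/s)^s$ and $s^s\le e^{s^2}\le n^4$, we conclude that

$$\Pr[|X|=s]=\binom nsq^s(1-q)^{n-s}\ \ge\ s^{-s}e^{-2/\rho_2}\ \ge\ n^{-4}e^{-2/\rho_2}.$$

The product of the three bounds is $n^{-O(1)}$, as required. □

### Proof of Proposition 4.6

We first express the existence of gaps in terms of a single face.

**Lemma D.1.** *If $\mathcal M$ is not gap-free, then for every $k\geq 1$ there is an $m\ge1$ with $p_m>0$ and $\tau(m)\le(p_m/2)^{(m+1)^k}$.*

*Proof.* If there are finitely many faces, let $m$ be their number. Otherwise $0<\tau(1)<1$. Choose an integer $a\geq 2$ with $\tau(1)^{a-1}\le1/4$, and an integer $k'$ with $2^{k'-2k}\ge a$. Since $\mathcal M$ is not gap-free, some $m\ge2$ satisfies

$$\tau(m)<\tau(m-1)^{m^{k'}}\le\tau(m-1)^{a(m+1)^k},$$

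where we used $m^{k'}\ge a\,m^{2k}\ge a(m+1)^k$.

By the choice of $a$, we have $\tau(m-1)^a\le\tau(m-1)/4$. In particular $\tau(m)\le\tau(m-1)/4$, so $p_m=\tau(m-1)-\tau(m)\ge\tau(m-1)/2$. Hence $\tau(m-1)^a\le p_m/2$, and the claim follows. □

**Choosing the Size.** Let $w\ge2$ bound the number of variables in a rule of $\Pi$, and let $r\ge1$ bound the lengths of its event signatures. In the rest of this proof, all keys have length at most $r$.

For a large integer $j$, take $m$ from Lemma D.1 with $k=2j$, and put

$$x=(p_m/2)^{-(m+1)^j},\qquad n=\lceil x\rceil .$$

Then $n\ge2^{2^j}$ and $m\le1/p_m\le n$. Moreover,

$$\tau(m)\le x^{-(m+1)^j}\le(n/2)^{-2^j}.\tag{3}$$

Call the $m$ likeliest faces *heavy*. Let $V$ consist of their components and the constants of $\Pi$, so that $|V|=O(m)$. Choose $A\subset A'$ of sizes $n$ and $n+1$, disjoint from $V$. All implicit constants depend only on $\Pi$ and $\mathcal M$.

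**Two Likely Events.** Let $*$ be a new symbol. For $B\subseteq A'$, a *pattern over $B$* assigns a heavy face to every key over $B\cup V\cup\{*\}$ that contains $*$. An element $a\in A'\setminus B$ *realizes* the pattern if, after substituting $a$ for $*$, all these keys have the assigned rolls. Consider the following events.

- **(E1)** Every key over $A'\cup V$ has a heavy roll.
- **(E2)** For every $B\subseteq A'$ with $|B|<w$, every pattern over $B$ is realized by an element of $A\setminus B$.

By (3), the event (E1) fails with probability at most $O(n^r)(n/2)^{-2^j}$.

For (E2), the number $N$ of keys in a pattern is at most $(r+1)(w+|V|)^r$. This is at most $(m+1)^{j_0}$ for a constant $j_0$. For $j>j_0$, a given element realizes a given pattern with probability at least

$$p_m^N\ \ge\ (p_m/2)^{(m+1)^{j-1}}\ =\ x^{-1/(m+1)}\ \ge\ n^{-1/2}.$$

Different elements of $A\setminus B$ use disjoint sets of keys, so these trials are independent. There are $m^N\le p_m^{-N}\le n^{1/2}$ patterns over $B$. Hence (E2) fails with probability at most

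$$(n+2)^w\,n^{1/2}\exp\bigl(-(n-w)\,n^{-1/2}\bigr).$$

For large $j$, the two failure probabilities sum to less than $n^{-b}$. From now on, assume (E1) and (E2).

**Back and Forth.** For $X\in\{A,A'\}$, let $M_X$ be the stable model on $X$. By (E1) and induction on derivations, $M_X$ mentions only constants of $X\cup V$.

Let $X,Y\in\{A,A'\}$. A *similarity* from $X$ to $Y$ is an injection $g:B\to Y$, where $B\subseteq X$ and $|B|\le w$, such that

$$\mathsf{roll}(g(\bar q))=\mathsf{roll}(\bar q)\qquad\text{for all keys }\bar q\text{ over }B\cup V .$$

Here $g$ is extended by the identity on $V$. The empty map is a similarity, and similarities are closed under restriction and inversion.

If $|B|<w$, then $g$ extends to any $a\in X\setminus B$. Indeed, by (E1) the element $a$ realizes a pattern over $B$. Transport this pattern along $g$ to a pattern over $g(B)$, and map $a$ to an element supplied by (E2).

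We claim that for every similarity $g:B\to Y$ and every atom $\varphi$ over $B\cup V$,

$$\varphi\in M_X\iff g(\varphi)\in M_Y.\tag{4}$$

This holds for the input predicate, since $g$ maps $B$ into $Y$ and fixes $V$. We proceed by induction on strata. By closure under inversion, it suffices to prove the forward implication for all $X$, $Y$ and $g$. Within a stratum, we use induction on the stage at which $\varphi$ is derived.

Suppose that a rule derives $\varphi$ under an assignment $h$. The constants of the rule and the sampled values lie in $V$, so every element of $X$ occurring in $\varphi$ is in the range of $h$. Restrict $g$ to these elements, and extend the restriction to a similarity $g'$ on $\mathrm{range}(h)\cap X$. This is possible because that set has at most $w$ elements.

The assignment $g'\circ h$ satisfies the body in $M_Y$. For positive atoms of the current stratum, this follows from the inner induction. For all other literals, including the negative ones, it follows from (4) for lower strata. Since $g'$ preserves rolls, the $\Delta$-terms take the same values under both assignments. The rule therefore derives $g'(\varphi)=g(\varphi)$ in $M_Y$. This proves (4).

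Item (2) is the case of the empty similarity. For item (1), take any $a\in A$. Extend the pattern over $\emptyset$ realized by $a$ arbitrarily to a pattern over $\{a\}$. By (E2), some $a'\in A\setminus\{a\}$ realizes the extension. Then $a\mapsto a'$ is a similarity from $A$ to $A$. By (4), every unary predicate that contains $a$ also contains $a'$. □

### Proof of Theorem 4.3

$(1)\Rightarrow(2)$. Apply Lemma 3.4 to the attempt of Proposition 4.5. It remains to bound the grounding.

The bodies of all sampling rules consist of $\mathrm{Dom}$ and orbit atoms, and these predicates are defined without negation. Let $Z$ be the total size of the polynomially many orbits. Even after the negative literals are deleted, the number of constants generated is polynomial in $n+Z$. So is the number of ground rules whose positive bodies are derived. Each orbit satisfies

$$\Pr[|S|\ge i]=\rho_i\le\rho_2^{\lfloor i/2\rfloor}.$$

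Hence $Z$ is almost surely finite, and each of its moments is polynomially bounded in $n$. The program is therefore terminating, and its simple grounding has polynomial expected size.

$(2)\Rightarrow(3)$ and $(2)\Rightarrow(4)$. Stratified Datalog defines the minimum and the parity of a linear order.

$(3)\Rightarrow(1)$ and $(4)\Rightarrow(1)$. Suppose that $\mathcal M$ is not gap-free. Item (1) of Proposition 4.6 contradicts (3). A program as in (4) gives different results on $A$ and $A'$ with probability at least $1/3$, which contradicts item (2) of that proposition. □

## E Section 5: Expressive Power

### Proof of Theorem 5.2

Start with a program that shuffles with failure probability $2^{-n^{c+1}}$. Use Theorem 4.3 in the stratified case and Theorem 3.5 otherwise. On success there is one stable model, and its order determines a uniformly random bijection $\pi$.

Choose $f$ with $t(n)\le n^f$ for large $n$. Using two new tags, draw a pair of coins for every $(\bar x,\bar y)\in\mathrm{Dom}^f\times\mathrm{Dom}^{c+1}$. For each $\bar x$, find the lexicographically first $\bar y$ whose coins differ, and let $z_{\bar x}$ be the first coin of that pair.

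Let $E$ be the event that the shuffle succeeds and every $z_{\bar x}$ is defined. For large $n$,

$$\Pr[E]\ \ge\ 1-2^{-n^{c+1}}-n^f\gamma^{n^{c+1}}\ \ge\ 1-2^{-n^c}.$$

The probability that all bits are defined is the same for every order, and the two ways in which a pair can differ are equally likely. Conditioned on $E$, the bijection $\pi$ is therefore uniform, and the bits are fair and independent of each other and of $\pi$. Let $z$ consist of the first $t(n)$ bits.

For a P-sampler, the output is a polynomial-time query on $D$, the order and the bits. It is therefore defined by stratified rules.

For an NP-sampler, guess the output relations and a relation that encodes an NP witness. A relation $R$ is guessed by the rules

$$\mathrm{Dom}(\bar x),\neg R'(\bar x)\to R(\bar x),\qquad\mathrm{Dom}(\bar x),\neg R(\bar x)\to R'(\bar x),$$

where $\mathrm{Dom}(\bar x)$ abbreviates one atom for each variable. Run the polynomial-time verifier of $L$ using stratified rules, and forbid rejection by a constraint. On $E$, the answer is exactly $\{\pi^{-1}(O)\mid(\pi(D),z,O)\in L\}$.

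The new sampling rules have only $\mathrm{Dom}$ atoms in their bodies, so the program remains terminating. □

### Proof of Theorem 5.3

Let $r$ bound the lengths of the event signatures. For $J\geq 1$, let $U_J$ consist of $\mathsf{dom}(D)$, the constants of $\Pi$, and the numbers $0,\dots,J$. There are $O((n+J)^r)$ keys of length at most $r$ over $U_J$. For a fixed $\kappa<1$, each die exceeds $J$ with probability at most $\kappa^J$.

If no die exceeds $J$ on these keys, then no derivation leaves $U_J$, even with the negative literals deleted. For fixed $D$, the probability of this event tends to $1$ as $J\to\infty$. Thus $\Pi$ is terminating.

For the sampler, take $J=n^{c+1}$ and treat the input elements as fresh symbols. Simulate each die on each of these keys with $J$ fair bits. To do so, round the probabilities of $0,\dots,J$ down to multiples of $2^{-J}$, and give the remaining mass to $0$. This takes polynomial time because the parameters are rational. For large $n$, the simulated table of rolls differs from the true one in total variation by at most

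$$O((n+J)^r)\,\bigl((J+1)2^{-J}+\kappa^J\bigr)\le2^{-n^c}.$$

The table determines a ground program over $U_J$ of polynomial size. It has the same stable models as $\Pi_\omega[D]$, for every $\omega$ extending the table. Deciding whether $O$ is the restriction of one of these models is in NP. If $\Pi$ is stratified, the unique stable model is computable in polynomial time.

Finally, on opaque databases, renaming the elements commutes with the distribution of the answer. The random bijection in Definition 5.1 therefore introduces no further error. □

### Proof of Corollary 5.4

A BPP algorithm for a Boolean query is a P-sampler with a nullary output, and we may assume that its error is at most $1/4$. If $\mathcal M$ is gap-free, Theorem 5.2 gives a stratified program that computes the query. If $\mathcal M$ is not gap-free, Theorem 4.3 shows that no stratified program computes parity.

Now let $\mathcal M$ be standard and contain a geometric die. That die alone is gap-free, so stratified $\mathcal M$-programs compute every BPP query. Conversely, suppose that a stratified $\mathcal M$-program computes a Boolean query. Every database has an opaque isomorphic copy, so Theorem 5.3 gives a polynomial-time algorithm with error at most $1/3+2^{-n}$. Repetition reduces the error, and the finitely many small inputs can be tabulated. The query is therefore in BPP. □
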